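# Inference in the Panel Partial Factor Model at the Sharp Factor-Strength Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a treatment coefficient in the panel partial factor model of Hansen and Liao, with $n$ units, $T$ periods, $p$ controls and sparsity $s$. Their theory requires pervasive factors whose number can be learned, together with $s^2T=o(n)$ and $s^4n=o(p^2T)$. We construct a $\sqrt{nT}$-consistent estimator with a standard normal $t$-statistic that needs only an upper bound $\bar K$ on the number of factors. The panel may have any length $T\ge 2\bar K+2$. The strength of the weakest factor need only dominate $\sqrt{pT/n}$, compared with $pT$ for a pervasive factor, and may tend to zero. When $T\to\infty$, at any rate, the estimator attains the oracle variance. We show that the strength threshold for this oracle property cannot be lowered, and that the number of periods we require is necessary up to a factor of two.

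## 1. Introduction

Panel studies often have many time-varying controls. Such controls become manageable when few of them matter, or when they are driven by a few common factors. Hansen and Liao (2019), henceforth HL, combine the two structures. In their model, the treatment and the outcome depend on the latent factors of the controls and on a sparse combination of the factor residuals.

The main result of HL, their Theorem 3.1, states that the factor-lasso estimator is asymptotically normal with the variance it would have if the confounding terms were observed. We call this the *oracle property*. HL leave weak factors, and errors in the number of factors, as open problems.

Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the controls' loadings, so that $\lambda\asymp pT$ for pervasive factors. Even the best linear predictor of a factor from the controls leaves an error variance of order $1/(1+\lambda)$. Regressing on estimated factors leaves this part of the confounding in place. In a panel, however, the unexplained part moves a unit's time series only along a few directions of $\mathbb R^T$. We use the controls as instruments for those directions and remove them. Directions too faint to be found turn out to be harmless.

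Our first contribution is a limit theorem under the following conditions.

| | HL, with principal components | This paper |
|---|---|---|
| Number of factors | known or consistently selected | at most $\bar K$, possibly zero |
| Factor strength | all of order $pT$ | $\lambda\gg\sqrt{pT/n}$, no upper bound |
| Panel length | $s^2T=o(n)$ | any $T\ge2\bar K+2$ |
| Number of controls | $s^4n=o(p^2T)$ | $p\to\infty$ at any rate; any $p$ if $T=o(n)$ |
| Sparsity | also $s^2\log^3p=O(n)$, $s^4=o(nT^3)$ | $s\log(ep)=o(\sqrt{nT})$ |
| Approximation error | $o(\sqrt{\log p/(nT)})$ in $\ell_1$ | $o((nT)^{-1/4})$ in $\ell_2$ |

The last two entries on the right are stated for $T\lambda\ge1$. Assumption 3.2 covers the general case. For example, if $p\asymp n$ and $T\asymp\sqrt n$, HL need $\lambda\asymp n^{3/2}$ and $s=o(n^{1/4})$. We reach the same limit distribution when $\lambda\gg n^{1/4}$ and $s=o(n^{3/4}/\log n)$.

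Our second contribution is a set of lower bounds. No estimator has the oracle property when the strength is below a constant multiple of $\sqrt{pT/n}$. If $pT=o(n)$, the divergence of $\lambda/\sqrt{pT/n}$ is itself necessary. If $T\le\bar K+1$, the coefficient is identified at best up to an error of order $1/(1+\lambda)$.

Later work has relaxed HL's conditions in other ways. With one outcome per unit, Fan and Liao (2022) allow overestimated factors. Guo, Ćevid and Bühlmann (2022), Fan, Lou and Yu (2024) and Wang and Shah (2025) treat related confounded regressions. In that setting, normal inference with weaker loadings requires $\lambda\gg\sqrt n$ in Bai and Ng (2023), and $\lambda\gg\sqrt n\log n$ with $p\asymp n$ in Liao, Tong, Wang and Xiu (2026). Our theorem shows that, for $p\asymp n$, a fixed number of periods lowers the requirement to $\lambda\to\infty$.

For panels, Rücker, Vogt, Linton and Walsh (2025) recover strong time factors from cross-sectional averages of the covariates. Those averages are absorbed by the time effects in HL's model. The closest procedure is that of Chen, Ma and Yu (2026), who project twice in the time dimension using independent folds. They allow nonlinear nuisance functions and need no factor signal in the controls. They do require pervasive factors in the outcome and treatment, consistently selected ranks, $n=o(T^3)$ and $T=o(n^2)$. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study interactive effects of arbitrary strength, where robust intervals cannot match the strong-factor benchmark. Our results determine how much signal in the controls restores that benchmark.

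Several ingredients are borrowed:

- Removing time-varying loadings with observable proxies or moment conditions follows Pesaran (2006), Ahn, Lee and Schmidt (2013) and Juodis and Sarafidis (2022).
- Orthogonal scores and cross-fitting follow Belloni, Chernozhukov, Hansen and Kozbur (2016) and Chernozhukov et al. (2018).
- Multiplying estimates from independent samples is the device of Angrist and Krueger (1995), also used by Chen, Ma and Yu (2026).
- The order $\sqrt{pT/n}$ is that of the spectral detection threshold of Baik, Ben Arous and Péché (2005). What is new is that this order suffices for oracle inference on the treatment coefficient, even with an unknown idiosyncratic covariance.

The improvement has three qualifications. First, we assume joint sub-Gaussianity where HL assume marginal tail bounds, stationarity and mixing. Neither set of distributional conditions contains the other. Second, for fixed $T$ our inference is valid but does not have the oracle variance. Section 4 shows that some loss is then unavoidable if $\lambda=O(\sqrt n)$. Third, our algorithm takes a bound on $s$ as an input, and its first step runs in polynomial time only when $T$ exceeds a constant.

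Section 2 describes the model and the algorithm. Section 3 gives the assumptions and the main theorem, and Section 4 gives the lower bounds. Section 5 constructs the preliminary estimators. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$th largest eigenvalue and singular value are $\mathrm{ev}_j$ and $\mathrm{sv}_j$. The orthogonal projection onto the columns of $A$ is $P_A$, and $M_A=I-P_A$. The set $\mathcal V_k$ consists of the unit vectors in $\mathbb R^p$ with at most $k$ nonzero entries. We use $a\lesssim b$ for $a\le Cb$ and $a\lesssim_Pb$ for $a=O_P(b)$. A random vector $x$ is *$\varsigma$-sub-Gaussian* if $\mathbb Ee^{v'x}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$, which forces $\mathbb Ex=0$. For a matrix, this refers to its vectorization.

## 2. Model and Algorithm

### 2.1. Panel Partial Factor Model

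For $i\le n$ and $t\le T$, HL's model is
$$
\begin{aligned}
y_{it}&=\alpha d_{it}+\xi_t'f_i+U_{it}'\theta+g_i^y+\nu_t^y+\epsilon_{it},\\
d_{it}&=\delta_{dt}'f_i+U_{it}'\gamma_d+g_i^d+\nu_t^d+\eta_{it},\\
X_{it}&=\Lambda_tf_i+g_i^x+\nu_t^x+U_{it}.
\end{aligned}
$$
We observe $y_{it}$, $d_{it}$ and $X_{it}\in\mathbb R^p$. The factors $f_i\in\mathbb R^K$ are latent, and the additive effects $g_i$ and $\nu_t$ are unrestricted. The target is $\alpha$.

Put $m=T-1$ and $q=pm$. Multiply each time series by a fixed $m\times T$ matrix whose rows are orthonormal and orthogonal to the vector of ones. This removes the individual effects. Denote the results by $y_i,d_i,\eta_i,\epsilon_i\in\mathbb R^m$ and $X_i,U_i\in\mathbb R^{m\times p}$, and let $x_i=\mathrm{vec}X_i$ and $u_i=\mathrm{vec}U_i$. For $z\in\{d,y\}$,
$$
z_i=\mu_z+\Delta_zf_i+U_i\gamma_z+e_{z,i},\qquad x_i=\mu_x+\Lambda f_i+u_i, \tag{2.1}
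$$
where $\gamma_y=\theta+\alpha\gamma_d$, $e_{d,i}=\eta_i$ and $e_{y,i}=\alpha\eta_i+\epsilon_i$. The factor strength is
$$
\lambda=\mathrm{ev}_K(\Lambda'\Lambda)=\mathrm{ev}_K\Big(\sum_{t=1}^T(\Lambda_t-\bar\Lambda)'(\Lambda_t-\bar\Lambda)\Big),
$$
where $\bar\Lambda$ is the time average. We set $\lambda=\infty$ if $K=0$. The loadings $\Delta_d$ and $\Delta_y$ may have any size and any rank.

### 2.2. Estimation Algorithm

Let $N=\lfloor n/8\rfloor$ and form four folds $I_0,\dots,I_3$ of $2N$ units each. In $I_0$, $I_1$ and $I_2$, pair the units and replace each pair by its difference divided by $\sqrt2$. Each of these folds then has $N$ observations that satisfy (2.1) without intercepts. Let $\mathbf X_k$ be the $N\times q$ matrix with rows $x_i'$ in the differenced fold $k$. Define $\mathbf U_k$ and $F_k$ likewise.

Fold $I_0$ supplies preliminary estimators $\hat\gamma_d$ and $\hat\gamma_y$, described in Section 5. Let $r_{z,i}=z_i-X_i\hat\gamma_z$, and let $Q_{z,k}$ be the $N\times m$ matrix of these residuals in the differenced fold $k\in\{1,2\}$. We next build an $m\times m$ matrix $B$ that nearly annihilates the loadings of the residuals. The construction depends only on observed dimensions.

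**Case (a): $q\le n$.** Set
$$
W=\Big(I+\frac{\mathbf X_0'\mathbf X_0}{N\sqrt p}\Big)^{-1/2},\qquad C_{z,k}=\frac{W\mathbf X_k'Q_{z,k}}N,\qquad \Psi_z=C_{z,1}'C_{z,2}+C_{z,2}'C_{z,1}.
$$
Collect the eigenvectors for the $\bar K$ largest eigenvalues of $\Psi_d$ and of $\Psi_y$. Let $B$ be the orthogonal projection onto the complement of their span. The matrix $W$, a spectral transform in the spirit of Ćevid, Bühlmann and Meinshausen (2020), keeps strong factors from masking weak ones.

**Case (b): $q>n$ and $m\le\sqrt n$.** Let $\hat F_1$ and $\hat F_2$ be $\sqrt N$ times the leading $\bar K$ left and right singular vectors of $\mathbf X_1\mathbf X_2'$. Set
$$
\hat A_k=N^{-1}\big[\,Q_{d,k}'\hat F_k,\ Q_{y,k}'\hat F_k\,\big],\qquad B=M_{\hat A_1}.
$$

**Case (c): $q>n$ and $m>\sqrt n$.** With the same $\hat A_k$, put $S=\hat A_2'\hat A_1$ and $\tau=\sqrt m\,n^{-3/4}$. Let $S^\dagger$ be the pseudo-inverse of $S$ after all singular values not exceeding $\tau$ have been set to zero. Set
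$$
B=I-\hat A_1S^\dagger\hat A_2'.
$$
An orthogonal projection would square the estimation error in $\hat A_1$, which is too costly in long panels. This oblique projection multiplies two nearly independent errors instead.

Finally, let $\tilde r_{z,i}$ be $r_{z,i}$ minus its average over $I_3$, and define
$$
\hat\alpha=\frac{\sum_{i\in I_3}\tilde r_{d,i}'B\tilde r_{y,i}}{\sum_{i\in I_3}\tilde r_{d,i}'B\tilde r_{d,i}},\qquad
\widehat{\mathrm{se}}^2=\frac{\sum_{i\in I_3}\{\tilde r_{d,i}'B(\tilde r_{y,i}-\hat\alpha\tilde r_{d,i})\}^2}{\big(\sum_{i\in I_3}\tilde r_{d,i}'B\tilde r_{d,i}\big)^2}. \tag{2.2}
$$

> **Algorithm (Estimation of $\alpha$).**
> 1. Compute $\hat\gamma_d$ and $\hat\gamma_y$ on $I_0$.
> 2. Compute $B$ according to case (a), (b) or (c).
> 3. Compute $\hat\alpha$ and $\widehat{\mathrm{se}}$ from (2.2).
> 4. For the cross-fitted version, run steps 1–3 for each of the four cyclic rotations of the folds. Set $\bar\alpha=\frac14\sum_k\hat\alpha_k$ and $\overline{\mathrm{se}}^2=\frac1{16}\sum_k\widehat{\mathrm{se}}_k^2$.

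## 3. Assumptions and Asymptotic Theory

Limits are taken as $n\to\infty$ along arbitrary sequences of data generating processes (DGPs). The integer $\bar K\ge1$ and the positive constants $c_1,c_2,C_1$ are fixed. Everything else may vary with $n$.

### 3.1. Regularity Conditions

**Assumption 3.1 (DGP).**

(i) The vectors $(f_i,u_i,\eta_i,\epsilon_i)$ are i.i.d. across $i$. Also $\mathbb Ef_if_i'=I_K$, $0\le K\le\bar K$ and $|\alpha|\le C_1$.

(ii) Each of $f_i,u_i,\eta_i,\epsilon_i$ is $C_1$-sub-Gaussian conditionally on the vectors that precede it in this list.

(iii) The eigenvalues of $\mathrm{Var}(u_i)$, $\mathrm{Var}(\eta_i)$ and $\mathrm{Var}(\epsilon_i\mid\eta_i)$ are at least $c_1$.

Part (ii) includes strict exogeneity. It permits nonstationarity, conditional heteroskedasticity, and unknown correlation across periods and controls. Linear processes with independent sub-Gaussian innovations and bounded spectral density are examples.

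Write $\gamma_z=\gamma_z^0+R_z$, where $\gamma_z^0$ has at most $s\ge1$ nonzero entries and $\|\gamma_z^0\|\le nT$. The last bound serves only to limit the number of iterations in Section 5. Put
$$
\psi^2=\frac{s\log(ep)}{nT}+\|R_d\|^2+\|R_y\|^2.
$$

**Assumption 3.2 (Rate Conditions).**

(i) $T\ge2\bar K+2$, and either $p\to\infty$ or $T=o(n)$.

(ii) $\lambda/\sqrt{pT/n}\to\infty$.

(iii) $\sqrt{nT}\,\psi^2=o(\min\{1,T\lambda\})$.

Given (ii), the term $T\lambda$ in (iii) can be dropped if $n=O(pT^3)$. It can also be dropped if sparsity is exact and $s\log(ep)=O(\sqrt p\,T^2)$.

For $v\in\mathbb R^p$, let $U(v)$ and $X(v)$ be the $N\times m$ matrices with rows $(U_iv)'$ and $(X_iv)'$ in the differenced fold $I_0$. The next condition corresponds to the lower bound in HL's Assumption 3.4(ii).

**Assumption 3.3 (Sparse Eigenvalue).** For each fixed $L$, with probability approaching one, $\|U(v)\|_F^2\ge c_2Nm$ for all $v\in\mathcal V_{Ls}$.

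**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, Assumption 3.3 holds with $c_2=c_1/2$ in either of the following cases.*

*(i) $s\log(ep)=o(n)$. This is automatic if $T=O(n)$.*

*(ii) $u_i=\Theta(f_i)\omega_i$, where $\|\Theta\|\le C_1$ and $\Theta\Theta'\succeq c_1I$, and $\omega_i$ is independent of $f_i$ with independent $C_1$-sub-Gaussian entries of unit variance.*

### 3.2. Main Results

Define $\sigma_{\eta\epsilon}=T^{-1}\mathrm{Var}(\eta_i'\epsilon_i)$ and $\sigma_\eta^2=T^{-1}\mathbb E\|\eta_i\|^2$. These are the quantities in HL's Theorem 3.1, because our transformation preserves inner products of time-demeaned series.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold.*

*(i) Whether $T$ is fixed or growing, $\widehat{\mathrm{se}}$ is of exact order $(nT)^{-1/2}$ in probability, and*
$$
(\hat\alpha-\alpha)/\widehat{\mathrm{se}}\to^d\mathcal N(0,1).
$$

*(ii) If $T\to\infty$, then $(\bar\alpha-\alpha)/\overline{\mathrm{se}}\to^d\mathcal N(0,1)$ and*
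$$
\sqrt{nT}\,\sigma_{\eta\epsilon}^{-1/2}\sigma_\eta^2\,(\bar\alpha-\alpha)\to^d\mathcal N(0,1). \tag{3.1}
$$

**Corollary 3.1.** *Let $\mathcal P_n$ be classes of DGPs such that every sequence $P_n\in\mathcal P_n$ satisfies Assumptions 3.1–3.3 with the same constants and the same $(T,p,s)$. Let $\Phi$ be the standard normal distribution function. Then for every $t>0$,*
$$
\sup_{P\in\mathcal P_n}\big|P(|\hat\alpha-\alpha|\le t\,\widehat{\mathrm{se}})-(2\Phi(t)-1)\big|\to0.
$$
*If $T\to\infty$, the same holds for $(\bar\alpha,\overline{\mathrm{se}})$.*

Coverage is thus uniform over the number of factors and over all loadings in the outcome and treatment equations. When $pT=o(n)$, the theorem allows $\|\Lambda\|\to0$. With Gaussian data, $\Lambda\Lambda'$ can then be absorbed into $\mathrm{Var}(u_i)$, so the controls alone do not reveal whether any factor exists.

## 4. Necessity of the Conditions

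Let $\mathcal P_n(\underline\lambda,s)$ consist of the DGPs with the following properties:

- Assumption 3.1 holds with $c_1=1/2$ and $C_1=2$, and $\lambda\ge\underline\lambda$.
- The vectors $f_i,u_i,\eta_i,\epsilon_i$ are mutually independent, and the last three are Gaussian.
- Each of $\gamma_d$ and $\gamma_y$ has at most $s$ nonzero entries and norm at most one.

An estimator has the oracle property on this class if it satisfies (3.1) along every sequence of DGPs from the class.

**Theorem 4.1.** *Let $T\ge2$. No estimator has the oracle property on $\mathcal P_n(\underline\lambda,s)$ in any of the following cases.*

*(i) $\limsup n\underline\lambda^2/\{p(T-1)\}<1$.*

*(ii) $pT=o(n)$ and $\underline\lambda=O(\sqrt{pT/n})$.*

*(iii) $T$ is fixed and $\underline\lambda=O(\sqrt n)$.*

*(iv) $s\le p^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, and $\liminf s\log p/\sqrt{nT}>0$.*

*Moreover, if $T\le\bar K+1$, the class contains two DGPs with the same distribution of the data whose values of $\alpha$ differ by at least $1/(5\max\{\underline\lambda,1\})$.*

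Parts (i) and (ii) use the second-moment method for spiked models, as in Perry, Wein, Bandeira and Moitra (2018). Part (iv) is the known sparse regression obstruction of Cai and Guo (2017), included for completeness.

Suppose $n,p,T\to\infty$ and $s\le p^{1/2-\varepsilon}$. Theorems 3.1 and 4.1 then place the boundary of oracle inference at $\underline\lambda\asymp\sqrt{pT/n}$ and $s\log p\asymp\sqrt{nT}$, for every panel shape. We do not determine a critical constant for the strength when $pT\gtrsim n$. We also leave open the range $\bar K+2\le T\le2\bar K+1$.

## 5. Estimating the Sparse Coefficients

Fix $z\in\{d,y\}$, and let $Z$ be the $N\times m$ matrix with rows $z_i'$ in the differenced fold $I_0$. Write $X^{(j)}$ and $U^{(j)}$ for $X(v)$ and $U(v)$ at the $j$th coordinate vector. The estimator uses three constants $T_0$, $L$ and $\mu$.

**Panels with $T\ge T_0$.** If $m>N$, first transpose all $N\times m$ matrices. For two such matrices, let $[D_1,D_2]$ be the sum of the eigenvalues of $(D_1'D_2+D_2'D_1)/2$, omitting the $2\bar K$ largest and the $2\bar K$ smallest. This trimmed inner product is insensitive to low-rank components of any size. Starting from $b=0$, repeat
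$$
b\leftarrow\mathcal H_{Ls}\big(b+\mu\,\mathcal G(b)\big),\qquad \mathcal G_j(b)=\frac{[X^{(j)},Z-X(b)]}{Nm},
$$
for $\lceil\log^2(nT)\rceil$ steps, and call the result $\hat\gamma_z$. Here $\mathcal H_k$ keeps the $k$ entries of largest magnitude. This is iterative hard thresholding (Jain, Tewari and Kar, 2014) with a trimmed gradient.

**Panels with $T<T_0$.** Let $\Pi_J$ project onto the span of all columns of $X^{(j)}$, $j\in J$. Let $\hat\gamma_z$ minimize
$$
\max_{|J|\le2s}\ \mathrm{sv}_{\bar K+1}\big(\Pi_J\{Z-X(b)\}\big)
$$
over $s$-sparse $b$, up to an additive error of one. This is a sparse version of the reduced-rank criterion of Anderson (1951).

**Proposition 5.1.** *Under Assumptions 3.1–3.3, there are $T_0$, $L$ and $\mu$, depending only on $(\bar K,c_1,c_2,C_1)$, such that $\|\hat\gamma_z-\gamma_z\|=O_P(\psi)$ for $z\in\{d,y\}$.*

Theorem 3.1 uses only this rate, so any other estimator computed on $I_0$ that attains it may be substituted.

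## Appendix A. Proof of Theorem 3.1 and Corollary 3.1

### A.1. Preliminaries

Pair differences inherit Assumption 3.1(i)–(ii) and the bound on $\mathrm{Var}(u_i)$. Stacking independent $\varsigma$-sub-Gaussian vectors gives a $\varsigma$-sub-Gaussian vector. A linear map multiplies $\varsigma$ by at most its spectral norm.

We use the following standard facts, also conditionally. They follow from moment bounds, Bernstein's inequality and union bounds over $1/4$-nets (Vershynin, 2018, Chapters 2 and 4).

**(F1)** If an $a\times b$ matrix $G$ is $\varsigma$-sub-Gaussian, then $\|G\|\le C\varsigma\sqrt{a+b+t}$ with probability at least $1-e^{-t}$. If $G(v)$ is linear in $v$ and $\varsigma$-sub-Gaussian for each unit $v$, the bound holds uniformly on $\mathcal V_k$ after adding $k\log(ep)$ under the root.

**(F2)** Let $(a_i,b_i)$, $i\le N$, be i.i.d. pairs of $\varsigma_a$- and $\varsigma_b$-sub-Gaussian vectors of dimension at most $k=O(N)$. Then $\|N^{-1}\sum a_ib_i'-\mathbb Ea_1b_1'\|\lesssim_P\varsigma_a\varsigma_b\sqrt{k/N}$.

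**(F3)** If $x$ is $\varsigma$-sub-Gaussian, then $\mathrm{Var}(x)\preceq\varsigma^2I$ and $\mathbb E\|Dx\|^4\lesssim\varsigma^4\|D\|_F^4$.

By passing to subsequences, we may assume that the same case of Section 2.2 applies for all $n$. Condition on $I_0$ and put $h_z=\gamma_z-\hat\gamma_z$. Proposition 5.1 gives $\|h_z\|\lesssim_P\psi$. Outside $I_0$,
$$
r_{z,i}=\text{constant}+A_zf_i+U_ih_z+e_{z,i}, \tag{A.1}
$$
where the $m\times K$ matrix $A_z$ is determined by $I_0$. The vector $U_ih_z$ is $C_1\|h_z\|$-sub-Gaussian given $f_i$.

Let $A=[A_d,A_y]$ and $\rho=\sqrt{m/n}$. Assumption 3.2(iii) gives
$$
m\psi^2=o(\rho),\qquad \psi^2/\lambda=o(\rho). \tag{A.2}
$$

**Proposition A.1.** *In all three cases,*
$$
\|A'BA\|=o_P(\rho),\qquad \|BA\|+\|B'A\|=o_P(\sqrt m). \tag{A.3}
$$
*In case (c), also $\|B-I\|_F=o_P(\sqrt m)$.*

In cases (a) and (b), $B$ is an orthogonal projection. It is then enough to show that $\|BA\|^2=o_P(\rho)$, and we may assume $K\ge1$.

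### A.2. Proof of Proposition A.1 in case (a)

Put $\kappa=\sqrt p$ and $\lambda_*=\min\{\lambda,\kappa\}$. We have $\kappa\rho=\sqrt{q/n}\le1$, and $\rho\to0$ by Assumption 3.2(i). Hence
$$
\kappa\rho/\lambda_*=\max\{\sqrt{q/n}/\lambda,\ \rho\}\to0. \tag{A.4}
$$

**Step 1: The transformed loadings.** With probability approaching one, $\|\mathbf U_0\|^2\lesssim N$ and $\frac12I\preceq F_0'F_0/N\preceq2I$. Since $\kappa\ge1$, the matrices $\kappa I+\mathbf X_0'\mathbf X_0/N$ and $\kappa I+\Lambda\Lambda'$ are then within constant multiples of each other in the positive semidefinite order.

Let $\Gamma=W\Lambda$. It follows that $\Gamma'\Gamma$ is comparable to $\kappa\Lambda'\Lambda(\kappa I+\Lambda'\Lambda)^{-1}$. Thus
$$
\|W\|\le1,\qquad \|\Gamma\|^2\lesssim\kappa,\qquad \mathrm{ev}_K(\Gamma'\Gamma)\gtrsim\lambda_*.
$$

**Step 2: The noise.** Fix $z$. Let $V_k$ have rows $(U_ih_z+e_{z,i})'$ in fold $k$. By (A.1),
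$$
C_{z,k}=\Gamma_kA_z'+J_k,\qquad \Gamma_k=W\mathbf X_k'F_k/N,\qquad J_k=W\mathbf X_k'V_k/N.
$$
The mean of $J_k$ is $\bar J=W\mathbb E[u_i(U_ih_z)']$, and $\|\bar J\|\lesssim_P\psi$. Put $\tilde J_k=J_k-\bar J$. Applying (F2) separately to $\Gamma F_k'V_k/N$ and $W\mathbf U_k'V_k/N$ gives
$$
\|\tilde J_k\|\lesssim_P\sqrt\kappa\rho+\sqrt{q/n}\lesssim\kappa\rho.
$$
If $D$ has at most $m$ columns and is independent of fold $k$, (F2) also gives
$$
\|D'\tilde J_k\|\lesssim_P(\|\Gamma'D\|+\|D\|)\rho. \tag{A.5}
$$
Taking $D=\Gamma$ yields $\|\Gamma'\tilde J_k\|\lesssim_P\kappa\rho$. Taking $D=\tilde J_2$ then yields $\|\tilde J_2'\tilde J_1\|\lesssim_P\kappa\rho^2$. Taking $D=\bar J$ yields $\|\bar J'\tilde J_k\|\lesssim_P\psi\sqrt\kappa\rho$. Therefore
$$
\|J_1'J_2\|\lesssim_P\omega^2,\qquad \omega^2:=\psi^2+\kappa\rho^2.
$$

Let $H=(\Gamma'\Gamma)^{-1/2}$. By (F3), $\mathbb E\|\Gamma_k-\Gamma\|_F^2\lesssim q/n\le\kappa\rho$. So (A.4) gives $\|(\Gamma_k-\Gamma)H\|=o_P(1)$. Applying (A.5) with $D=\Gamma_{3-k}H$ now gives $\|J_k'\Gamma_{3-k}H\|\lesssim_P\omega$.

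**Step 3: The eigenvalue argument.** On the null space of $A_z'$, which has codimension at most $\bar K$, we have $w'\Psi_zw=2w'J_1'J_2w$. The Courant–Fischer theorem gives $\mathrm{ev}_{\bar K+1}(\Psi_z)\le2\|J_1'J_2\|$.

Let $w$ be a unit vector in the range of $B$, and put $a=A_z'w$. Then $w'\Psi_zw\le\mathrm{ev}_{\bar K+1}(\Psi_z)$. Uniformly in such $w$,
$$
\begin{aligned}
\|J_1'J_2\|&\ge(\Gamma_1a+J_1w)'(\Gamma_2a+J_2w)\\
&\ge(1-o_P(1))\|\Gamma a\|^2-O_P(\omega)\|\Gamma a\|-O_P(\omega^2).
\end{aligned}
$$
Hence $\|\Gamma a\|\lesssim_P\omega$. By (A.2), (A.4) and $\kappa\ge1$,
$$
\|BA_z\|^2\lesssim_P\frac{\psi^2}{\lambda_*}+\rho\,\frac{\kappa\rho}{\lambda_*}=o(\rho).\qquad\blacksquare
$$

### A.3. A bound for the oblique projection

The next lemma is deterministic. It places no restriction on the singular values of $A$.

**Lemma A.1.** *For $k=1,2$, let $\hat A_k=AH_k+G_k$, where $H_k$ has full row rank and singular values in $[1/2,2]$. Suppose $\|P_AG_k\|^2\le\tau$, $\|G_2'G_1\|\le\tau$ and $\|G_k\|\le\beta$. Then the matrix $B$ of case (c) satisfies*
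$$
\|A'BA\|\lesssim\tau,\qquad \|BA\|+\|B'A\|\lesssim\sqrt\tau+\beta,\qquad \|B-I\|\lesssim1+\beta^2/\tau.
$$

*Proof.* Rescale so that $\tau=1$. Write $P=P_A$, $\bar A_k=P\hat A_k$ and $G_k^\perp=(I-P)G_k$. Then $S=\bar A_2'\bar A_1+\Omega$, where $\Omega=G_2^{\perp\prime}G_1^\perp$ has norm at most 2.

For a vector $x$, put $x^*=H_2^+H_1x$, where $H_2^+$ is the Moore–Penrose inverse. Then $\|x^*\|\le4\|x\|$ and $\|\bar A_2x^*-\bar A_1x\|\le5\|x\|$. Expanding $x^{*\prime}Sx$ gives
$$
\|\bar A_1x\|^2\lesssim|x^{*\prime}Sx|+\|x\|^2. \tag{A.6}
$$

Let $\Pi_1=I-S^\dagger S$ and $\Pi_2=I-SS^\dagger$. These are orthogonal projections, and $\|S\Pi_1\|$, $\|S^\dagger\|$ and $\|SS^\dagger\|$ are at most one. Apply (A.6) to $x=\Pi_1w$ and $x=S^\dagger w$ for unit $w$, and repeat with the indices interchanged. This gives
$$
\|\bar A_1\Pi_1\|+\|\bar A_1S^\dagger\|+\|\Pi_2\bar A_2'\|+\|S^\dagger\bar A_2'\|\lesssim1. \tag{A.7}
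$$

Next take $x=S^\dagger\bar A_2'w$. By (A.7), $\|x\|\lesssim1$ and $\|Sx-\bar A_2'w\|\lesssim1$. Hence
$$
|x^{*\prime}Sx|\le\|\bar A_2x^*\|+C\le\|\bar A_1x\|+C'.
$$
Now (A.6) shows that $\|\bar A_1S^\dagger\bar A_2'\|\lesssim1$. Substituting $\hat A_k=\bar A_k+G_k^\perp$ into the definition of $B$, we obtain
$$
\|B-I\|\lesssim(1+\beta)^2,\qquad \|BP\|\lesssim1+\beta,\qquad \|PBP\|\lesssim1.
$$

Direct multiplication gives
$$
B\bar A_1=\bar A_1(\Pi_1+S^\dagger\Omega)-G_1^\perp S^\dagger(S-\Omega),\qquad
\bar A_2'B\bar A_1=(S-\Omega)(\Pi_1+S^\dagger\Omega).
$$
Thus $\|B\bar A_1\|\lesssim1+\beta$, $\|PB\bar A_1\|\lesssim1$ and $\|\bar A_2'B\bar A_1\|\lesssim1$. The same bounds hold for $B'$ with the indices interchanged. Substituting $A=(\bar A_k-PG_k)H_k^+$ and using $\|PG_k\|\le1$ completes the proof. $\blacksquare$

### A.4. Proof of Proposition A.1 in cases (b) and (c)

**Step 1: The singular vectors are relevant instruments.** This step is void if $K=0$. Since $q>n$, we have $\lambda\to\infty$. Put $\tilde F_k=F_k+\mathbf U_k\Lambda(\Lambda'\Lambda)^{-1}$. Then $\mathbf X_k=\tilde F_k\Lambda'+\mathbf U_kM_\Lambda$, so
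$$
\mathbf X_1\mathbf X_2'=\tilde F_1\Lambda'\Lambda\tilde F_2'+\mathcal E,\qquad \mathcal E=\mathbf U_1M_\Lambda\mathbf U_2'.
$$
By (F1), $\|\tilde F_k-F_k\|\lesssim_P\sqrt{N/\lambda}$ and $\|\mathbf U_2\|\lesssim_P\sqrt q$. Applying (F1) conditionally on $\mathbf U_2$ gives $\|\mathcal E\|\lesssim_P\sqrt{Nq}$.

We have $\|M_{\hat F_1}\mathbf X_1\mathbf X_2'\|=\mathrm{sv}_{\bar K+1}(\mathbf X_1\mathbf X_2')\le\|\mathcal E\|$. Therefore
$$
\|M_{\hat F_1}\tilde F_1\|\le\frac{2\|\mathcal E\|}{\lambda\,\mathrm{sv}_K(\tilde F_2)}\lesssim_P\frac{\sqrt q}\lambda=o(\sqrt N).
$$
The same holds for fold 2, so $F_k'P_{\hat F_k}F_k/N=I+o_P(1)$. All singular values of $H_k=I_2\otimes(F_k'\hat F_k/N)$ thus tend to one in probability.

**Step 2: The errors in $\hat A_k$.** By (A.1), $\hat A_k=AH_k+G_k$ with $G_k=G_k^u+G_k^e$. The two parts come from $U_ih_z$ and $e_{z,i}$, respectively. By (F1),
$$
\|G_k^u\|^2\lesssim_P\psi^2(1+\rho^2).
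$$

Condition also on all $(f_i,u_i)$ in folds 1 and 2. This fixes $\hat F_k$ and $G_k^u$. The matrices $G_1^e$ and $G_2^e$ are then independent, and each column has mean zero and variance at most $CI/N$. Computing second moments gives
$$
\|G_k^e\|\lesssim_P\rho,\qquad \|P_AG_k^e\|\lesssim_P\frac1{\sqrt n},\qquad \|G_2^{e\prime}G_1^e\|\lesssim_P\frac{\sqrt m}n,\qquad \|G_k^{e\prime}G_{3-k}^u\|\lesssim_P\frac{\|G_{3-k}^u\|}{\sqrt n}.
$$

**Step 3: Case (b).** Here $\rho\to0$ and $BA=-BG_1H_1^+$. Hence $\|BA\|^2\lesssim_P\rho^2+\psi^2=o(\rho)$.

**Step 4: Case (c).** Since $m>\sqrt n$ and $\psi^2=o((nm)^{-1/2})$,
$$
\frac{\psi^2(1+\rho^2)}\tau\lesssim\frac{n^{1/4}}m+n^{-3/4}\to0,\qquad \frac{\sqrt m/n}\tau=n^{-1/4}\to0.
$$
Lemma A.1 therefore applies with probability approaching one, with $\beta\lesssim_P\rho+\sqrt\tau$. This proves (A.3), because $\tau=\rho n^{-1/4}$ and $\rho=o(\sqrt m)$.

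Finally, $B-I$ has rank at most $2\bar K$. So
$$
\|B-I\|_F\lesssim_P1+\rho^2/\tau=1+\sqrt m\,n^{-1/4}=o(\sqrt m).\qquad\blacksquare
$$

### A.5. Proof of Theorem 3.1

Condition on $I_0$, $I_1$ and $I_2$. Expectations and $L^2$ norms below are conditional, and sums run over $I_3$.

**Step 1: The leading term.** In cases (a) and (b), $B$ is an orthogonal projection of rank at least $m-2\bar K\ge m/(2\bar K+1)$. In case (c), $\|B-I\|_F=o_P(\sqrt m)$. In every case, with probability approaching one,
$$
\|B\|_F^2\asymp m,\qquad \textstyle\sum_j\mathrm{sv}_j(B)\lesssim m,\qquad D_n:=\mathrm{tr}\{B\,\mathrm{Var}(\eta_i)\}\asymp m.
$$
Let $\zeta_i=\eta_i'B\epsilon_i$ and $v_n^2=\mathbb E\zeta_i^2$. Assumption 3.1 and (F3) give $\mathbb E\zeta_i=0$, $v_n^2\asymp m$ and $\mathbb E\zeta_i^4\lesssim m^2$. Lyapunov's theorem and Chebyshev's inequality yield
$$
\frac{\sum\zeta_i}{\sqrt{2N}\,v_n}\to^d\mathcal N(0,1),\qquad \frac{\sum\zeta_i^2}{2Nv_n^2}\to^P1. \tag{A.8}
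$$

**Step 2: The remainder.** Put $A_w=A_y-\alpha A_d$ and $h_w=h_y-\alpha h_d$. Define
$$
a_i=A_df_i+U_ih_d+\eta_i,\qquad w_i=A_wf_i+U_ih_w+\epsilon_i.
$$
Then $\tilde r_{d,i}=a_i-\bar a$ and $\tilde r_{y,i}-\alpha\tilde r_{d,i}=w_i-\bar w$. The difference $\varrho_i=a_i'Bw_i-\zeta_i$ is the sum of the following terms.

1. The term $f_i'A_d'BA_wf_i$ has $L^2$ norm $o_P(\rho)$ by (A.3).
2. The term $(U_ih_d)'B(U_ih_w)$ has $L^2$ norm $O_P(m\psi^2)=o_P(\rho)$. To see this, expand $B$ in its singular value decomposition and apply Cauchy–Schwarz to each summand.
3. The terms $f_i'A_d'B(U_ih_w+\epsilon_i)$ and $(U_ih_d+\eta_i)'BA_wf_i$ have mean zero. Their $L^2$ norms are $o_P(\sqrt m)$ by (A.3).
4. The terms $(U_ih_d)'B\epsilon_i$ and $\eta_i'BU_ih_w$ have mean zero and $L^2$ norms $O_P(\psi\sqrt m)$.

Thus $\mathbb E\varrho_i=o_P(\rho)$ and $\mathbb E\varrho_i^2=o_P(m)$. It follows that $\sum\varrho_i=o_P(\sqrt{nm})$ and $\sum\varrho_i^2=o_P(nm)$.

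**Step 3: Centering.** For $i\ne j$, the variable $a_i'Bw_j$ has mean zero given either unit. Its second moment is $\mathrm{tr}\{\mathrm{Var}(a_i)B\,\mathrm{Var}(w_j)B'\}$. This is $O_P(m)$ by (A.3), because $\mathrm{Var}(a_i)\preceq A_dA_d'+CI$ and $\mathrm{Var}(w_j)\preceq A_wA_w'+CI$. The diagonal terms also have second moments $O_P(m)$.

Hence $2N\bar a'B\bar w$ has $L^2$ norm $O_P(\sqrt m)$, while $a_i'B\bar w$ and $\bar a'Bw_i$ have $L^2$ norms $O_P(\rho)$. With $\tilde\zeta_i=(a_i-\bar a)'B(w_i-\bar w)$, we conclude that
$$
\sum(\tilde\zeta_i-\zeta_i)=o_P(\sqrt{nm}),\qquad \sum(\tilde\zeta_i-\zeta_i)^2=o_P(nm).
$$

**Step 4: Studentization.** Let $\chi_i=(a_i-\bar a)'B(a_i-\bar a)$. Repeat Steps 2 and 3 with $a_i$ in place of $w_i$. The leading term is now $\eta_i'B\eta_i$, with mean $D_n$ and $L^2$ norm $O_P(m)$. This gives $\sum\chi_i=2ND_n(1+o_P(1))$ and $\sum\chi_i^2=O_P(nm^2)$. Therefore
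$$
\hat\alpha-\alpha=\frac{\sum\zeta_i}{2ND_n}+o_P\big((nm)^{-1/2}\big).
$$
The estimated scores in (2.2) are $\tilde\zeta_i-(\hat\alpha-\alpha)\chi_i$, and $(\hat\alpha-\alpha)^2\sum\chi_i^2=O_P(m)$. By (A.8),
$$
\widehat{\mathrm{se}}^2=\frac{v_n^2}{2ND_n^2}(1+o_P(1)).
$$
Part (i) follows.

**Step 5: The oracle expansion.** If $T\to\infty$, then $\|B-I\|_F^2=o_P(m)$ in all three cases. So $\zeta_i-\eta_i'\epsilon_i$ has mean zero and variance $o_P(m)$, and $D_n=\mathbb E\|\eta_i\|^2+o_P(m)$. Averaging over the four rotations gives
$$
\bar\alpha-\alpha=\frac{\sum_{i\in I_0\cup\dots\cup I_3}\eta_i'\epsilon_i}{8N\,\mathbb E\|\eta_i\|^2}+o_P\big((nm)^{-1/2}\big),\qquad
\overline{\mathrm{se}}^2=\frac{\mathrm{Var}(\eta_i'\epsilon_i)}{8N(\mathbb E\|\eta_i\|^2)^2}(1+o_P(1)).
$$
Since $8N/n\to1$, Lyapunov's theorem proves part (ii). $\blacksquare$

**Proof of Corollary 3.1.** Apply Theorem 3.1 to a sequence $P_n\in\mathcal P_n$ that comes within $1/n$ of the supremum. $\blacksquare$

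## Appendix B. Proof of Theorem 4.1

We specify the transformed model (2.1), and set all additive effects and time averages to zero. Unless stated otherwise, $\gamma_d=\gamma_y=0$ and all disturbances are independent standard normal. Let $P_0$ be the DGP with $K=0$ and $\alpha=0$.

We use two elementary facts. If a scalar $\vartheta$ is $\varsigma$-sub-Gaussian and $0\le t\varsigma^2<1$, then
$$
\mathbb Ee^{t\vartheta^2/2}\le(1-t\varsigma^2)^{-1/2}. \tag{B.1}
$$
If $\varphi_D$ is the density of $\mathcal N(0,I+D)$ and $\|D\|,\|\tilde D\|<1$, then
$$
\int\varphi_D\varphi_{\tilde D}/\varphi_0=\det(I-D\tilde D)^{-1/2}. \tag{B.2}
$$
Suppose that $\tilde\alpha$ has the oracle property, and put $\phi=1\{\tilde\alpha>0\}$.

### B.1. Parts (i) and (ii)

Let $P_1$ differ from $P_0$ only in that $\alpha=(nm)^{-1/2}$. Put $\mathcal S=\sum_iy_i'd_i/\sqrt{nm}$. Under either law,
$$
\mathcal L:=dP_1/dP_0=\exp\{\mathcal S-1/2+o_P(1)\}.
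$$
Both $\phi$ and $\phi^*=1\{\mathcal L>e^{-1/2}\}$ have means tending to $1/2$ under $P_0$ and to $\Phi(1)$ under $P_1$. Hence
$$
\mathbb E_0\big[|\phi^*-\phi|\,|\mathcal L-e^{-1/2}|\big]=\mathbb E_0\big[(\phi^*-\phi)(\mathcal L-e^{-1/2})\big]\to0.
$$
The limit law of $\mathcal L$ is continuous, so
$$
P_0\big(\phi\ne1\{\mathcal S>0\}\big)\to0. \tag{B.3}
$$

Now draw $v$ and $w$ independently and uniformly from $\{\pm m^{-1/2}\}^m$ and $\{\pm q^{-1/2}\}^q$. For a small constant $c>0$, put $a=c\sqrt{m/n}$ and take
$$
K=1,\qquad \alpha=0,\qquad \Delta_d=\Delta_y=\sqrt a\,v,\qquad \Lambda=\sqrt{\underline\lambda}\,w.
$$
The law of the factor is specified below. Let $\bar P$ be the resulting mixture. Under $\bar P$ we have $\mathcal S\to^d\mathcal N(c,1)$, whereas the oracle property implies $\bar P(\phi=1)\to1/2$.

If $\mathbb E_0(d\bar P/dP_0)^2$ is bounded, then (B.3) also holds under $\bar P$ by Cauchy–Schwarz. This contradicts $\Phi(c)>1/2$. It remains to bound that second moment.

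For an independent copy $(\tilde v,\tilde w)$, let $\vartheta_1=2av'\tilde v$ and $\vartheta_2=\underline\lambda w'\tilde w$. These are independent and sub-Gaussian, with $n\varsigma_1^2=4c^2$ and $n\varsigma_2^2=n\underline\lambda^2/q$.

For part (i), let $f_i$ be uniform on $\{\pm1\}$. The second moment is
$$
\mathbb E\cosh^n(\vartheta_1+\vartheta_2)\le\mathbb Ee^{n(\vartheta_1+\vartheta_2)^2/2}\le(1-4c^2-n\underline\lambda^2/q)^{-1/2}.
$$
This is bounded when $c$ is small.

For part (ii), both $a$ and $\underline\lambda$ tend to zero. Let $f_i$ be standard normal, and take $\mathrm{Var}(u_i)=I-\underline\lambda ww'$, so that $x_i\sim\mathcal N(0,I)$. The determinant in (B.2) equals $(1-\vartheta_1\vartheta_2)^2-\vartheta_1^2$. For large $n$ and any $t>0$, the second moment is therefore at most
$$
\mathbb E\exp\{n(\vartheta_1^2+2|\vartheta_1\vartheta_2|)\}\le\mathbb Ee^{n(1+1/t)\vartheta_1^2}\;\mathbb Ee^{nt\vartheta_2^2}.
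$$
By (B.1), this is bounded if we first choose $t$ small and then $c$ small. $\blacksquare$

### B.2. Part (iii) and the failure of identification

Let $K=\min\{\bar K,m\}$ and $\bar\lambda=\max\{\underline\lambda,1\}$. Choose $l\in\mathbb R^p$ with $\|l\|^2=\bar\lambda$. For $0\le b\le1/(4\bar\lambda)$, set $\alpha=b/(1+b)$. Take the $m$ transformed periods to be independent and Gaussian.

Period $t\le K$ has its own factor $f_{it}$, and
$$
X_{it}=\frac{l\,f_{it}}{\sqrt{1-b}}+U_{it},\qquad d_{it}=\sqrt{1-b}\,f_{it}+\eta_{it},\qquad y_{it}=\sqrt{1-b}\,f_{it}+\alpha\eta_{it}+\epsilon_{it}.
$$
The variances are
$$
\mathrm{Var}(U_{it})=I-\tfrac b{1-b}ll',\qquad \mathrm{Var}(\eta_{it})=1+b,\qquad \mathrm{Var}(\epsilon_{it})=(1+b)(1-\alpha^2).
$$
The remaining periods have zero loadings and standard normal disturbances. All these DGPs lie in the class.

For $t\le K$, the variances of $d_{it}$ and $y_{it}$ equal 2 and their covariance equals 1. Each has covariance $l$ with $X_{it}$, whose variance is $I+ll'$. The law of these periods is thus free of $b$. If $m\le\bar K$ there are no other periods, and comparing $b=0$ with $b=1/(4\bar\lambda)$ proves the last claim of the theorem.

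Under (iii), we can choose $b$ so that $\alpha=h/\sqrt n$ for a small fixed $h>0$. Only $m-K$ periods distinguish this DGP from the one with $b=0$. By the Neyman–Pearson lemma, a test of limiting size $1/2$ has limiting power at most $\Phi(h\sqrt{m-K})$. The oracle property gives $\phi$ the larger limiting power $\Phi(h\sqrt m)$, a contradiction. $\blacksquare$

### B.3. Part (iv)

Take $K=0$, with $M=nm$ i.i.d. observations. Let $v\in\mathbb R^p$ have equal positive entries on a uniformly drawn set of size $s$, with $\|v\|^2=c/\sqrt M$. Set
$$
\gamma_d=\gamma_y=v,\qquad \alpha=-\frac{\|v\|^2}{1-\|v\|^2},\qquad \mathrm{Var}(\eta_{it})=1-\|v\|^2,\qquad \mathrm{Var}(\epsilon_{it})=(1-\alpha^2)(1-\|v\|^2).
$$
Then $(y_{it},d_{it})$ is standard bivariate normal, and each coordinate has covariance $v$ with $X_{it}$.

Let $\mathcal O$ be the size of the overlap of two independent supports. By (B.2), for small $c$ the second moment of the mixture likelihood ratio is
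$$
\mathbb E(1-2v'\tilde v)^{-M}\le\mathbb Ee^{4c\sqrt M\mathcal O/s}\le\mathbb Ep^{\varepsilon\mathcal O}\le\exp(s^2p^{\varepsilon-1})\to1.
$$
The last inequality bounds the hypergeometric moment generating function by the binomial one. The mixture therefore converges to $P_0$ in total variation. But the oracle property gives $\phi$ the limiting mean $1/2$ under $P_0$ and $\Phi(-c)$ under the mixture, a contradiction. $\blacksquare$

## Appendix C. Verifying the Preliminary Rate

Put $\ell=s\log(ep)$. Assumption 3.2(iii) gives $\ell=o(\sqrt{Nm})$.

### C.1. Proof of Lemma 3.1

Fix a unit vector $v$. In case (i), the variables $\|U_iv\|^2/m$ are i.i.d., have mean at least $c_1$, and have bounded sub-exponential norm. By Bernstein's inequality, $\|U(v)\|_F^2/(Nm)$ deviates from its mean by more than $c_1/4$ with probability at most $2e^{-cN}$.

In case (ii), condition on the factors. Then $\|U(v)\|_F^2$ is a quadratic form in independent sub-Gaussian variables, with mean at least $c_1Nm$. Its matrix $D$ has bounded norm and rank at most $Nm$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) bounds the probability of a deviation $t$ by $2\exp(-c\min\{t^2/\|D\|_F^2,\,t/\|D\|\})$. At $t=c_1Nm/4$ this is at most $2e^{-c'Nm}$.

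In either case, take a union bound over $1/4$-nets on all supports of size $Ls$. There are $e^{O(\ell)}$ net points. The deviation of the normalized quadratic form is then at most $c_1/2$ on all of $\mathcal V_{Ls}$, with probability approaching one. $\blacksquare$

### C.2. Proof of Proposition 5.1 for $T\ge T_0$

Drop the subscript $z$, and let $\mathbf e$ be the matrix of the errors $e_{z,i}$. After the transposition in Section 5, all matrices are $\overline m\times\underline m$, where $\overline m=\max\{N,m\}$ and $\underline m=\min\{N,m\}$. Note that $\ell=o(\overline m)$.

**Lemma C.1.** *If $\underline m>4\bar K$ and each $D_k-D_k^0$ has rank at most $\bar K$, then*
$$
\big|[D_1,D_2]-\mathrm{tr}(D_1^{0\prime}D_2^0)\big|\le4\bar K\|D_1^{0\prime}D_2^0\|.
$$

*Proof.* Let $\Sigma$ and $\Sigma^0$ be the symmetric parts of $D_1'D_2$ and $D_1^{0\prime}D_2^0$. Their quadratic forms agree on a subspace of codimension at most $r=2\bar K$. By the Courant–Fischer theorem,
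$$
\mathrm{ev}_{j+r}(\Sigma^0)\le\mathrm{ev}_j(\Sigma)\le\mathrm{ev}_{j-r}(\Sigma^0),\qquad r<j\le\underline m-r.
$$
Sum over $j$. Each outer sum is the trace of $\Sigma^0$ with $2r$ eigenvalues omitted. $\blacksquare$

**Step 1: Uniform bounds.** Let $k=Ls$, and let $U^{(J)}$ be the horizontal concatenation of $U^{(j)}$, $j\in J$. By (F1) and a union bound, with probability approaching one,
$$
\sup_{v\in\mathcal V_{3k}}\|U(v)\|^2\le C\overline m,\qquad \max_{|J|\le3k}\|U^{(J)}\|^2\le C(\overline m+k\underline m). \tag{C.1}
$$
The constant does not depend on $L$, because $L\ell=o(\overline m)$.

Let $\hat\Sigma$ have entries $\mathrm{tr}(U^{(j)\prime}U^{(l)})/(Nm)$. By (C.1) and Assumption 3.3, its principal submatrices of size at most $3k$ have eigenvalues in $[c_2,C]$. Conditioning on $\mathbf U_0$ and using (F1) again,
$$
\max_{j\le p}\big\{|\mathrm{tr}(U^{(j)\prime}\mathbf e)|+\|U^{(j)\prime}\mathbf e\|\big\}\lesssim_P\sqrt{Nm\log(ep)}. \tag{C.2}
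$$
Also $\|U(R)\|_F\lesssim_P\sqrt{Nm}\|R\|$ by Markov's inequality.

**Step 2: The gradient.** Let $b$ be $k$-sparse and put $h=\gamma^0-b$. The matrices $X^{(j)}$ and $Z-X(b)$ differ from $U^{(j)}$ and $U(h+R)+\mathbf e$ by matrices of rank at most $K$. Lemma C.1 gives $\mathcal G(b)=\hat\Sigma h+\mathcal R$, where
$$
Nm|\mathcal R_j|\le|\mathrm{tr}(U^{(j)\prime}U(R))|+|\mathrm{tr}(U^{(j)\prime}\mathbf e)|+4\bar K\|U^{(j)\prime}\mathbf e\|+4\bar K\|U^{(j)\prime}U(h+R)\|_F.
$$

Take Euclidean norms over $j\in J$, where $|J|\le3k$. The first term contributes at most $\sup_{v\in\mathcal V_{3k}}\|U(v)\|_F\|U(R)\|_F$. The next two are controlled by (C.2). The last contributes at most $4\bar K\|U^{(J)}\|\,\|U(h+R)\|_F$. Hence
$$
\|\mathcal R_J\|\le C'\big(1/\underline m+k/\overline m\big)^{1/2}\|h\|+\Xi,
$$
where $\Xi=O_P(\psi)$ does not depend on $b$ or $J$.

**Step 3: Contraction.** We use the thresholding argument of Jain, Tewari and Kar (2014). Let $x=b+\mu\mathcal G(b)$ and $b^+=\mathcal H_k(x)$. Let $J_0$ be the union of the retained coordinates and the support of $\gamma^0$.

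If $k<p$, then $\|b^+-x_{J_0}\|^2$ is the sum of the $|J_0|-k$ smallest squared entries of $x$ on $J_0$. The quantity $\|\gamma^0-x_{J_0}\|^2$ is at least the sum of the $|J_0|-s$ smallest. So the former is at most $(|J_0|-k)/(|J_0|-s)\le1/L$ times the latter. Thus
$$
\|b^+-\gamma^0\|\le(1+L^{-1/2})\|x_{J_0}-\gamma^0\|,
$$
which is also trivially true if $k\ge p$.

Enlarge $J_0$ to a set $J$ that contains the support of $b$, with $|J|\le3k$. Then $(x-\gamma^0)_J=-(I-\mu\hat\Sigma_{JJ})h_J+\mu\mathcal R_J$. With $\mu=1/C$,
$$
\|b^+-\gamma^0\|\le(1+L^{-1/2})\Big[\big\{1-\mu c_2+\mu C'\underline m^{-1/2}+o(1)\big\}\|b-\gamma^0\|+\mu\Xi\Big].
$$
Eventually $\underline m\ge T_0-1$. For large enough $L$ and $T_0$, the coefficient of $\|b-\gamma^0\|$ is therefore below a constant less than one. Since $\|\gamma^0\|\le nT$ and $\psi\ge(nT)^{-1/2}$, the error after $\lceil\log^2(nT)\rceil$ steps is $O_P(\psi)$. Adding $\|R\|\le\psi$ completes this case. $\blacksquare$

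### C.3. Proof of Proposition 5.1 for $T<T_0$

Here $m$ is bounded and $\ell=o(N)$. For $v\in\mathcal V_{2s}$ and a unit $a\in\mathbb R^m$, we have $U(v)a=\mathbf U_0(v\otimes a)$, where $v\otimes a$ is a $2sm$-sparse unit vector. The Bernstein argument of Section C.1 gives $\|U(v)a\|^2\ge c_1N/2$ uniformly, with probability approaching one.

By (F1) conditionally on $F_0$, we have $\sup_v\|P_{F_0}U(v)\|\lesssim_P\sqrt\ell$. Since $\|X(v)a\|\ge\|M_{F_0}U(v)a\|$, with probability approaching one,
$$
\inf_{v\in\mathcal V_{2s}}\mathrm{sv}_m(X(v))\gtrsim\sqrt N. \tag{C.3}
$$

For $h=\gamma^0-b$ we have
$$
Z-X(b)=X(h)+D+U(R)+\mathbf e,
$$
where $D$ has rank at most $K$. Each $\Pi_J$ is a function of $(F_0,\mathbf U_0)$ and has rank at most $2sm$. So (F1) and a union bound give
$$
\Xi:=\max_{|J|\le2s}\|\Pi_J\{U(R)+\mathbf e\}\|\lesssim_P\sqrt N\,\psi.
$$

At $b=\gamma^0$, the criterion is at most $\Xi$. At $b=\hat\gamma$, take $J$ to be the support of $h$, so that $\Pi_JX(h)=X(h)$. By Weyl's inequality, the criterion is at least $\mathrm{sv}_{2\bar K+1}(X(h))-\Xi$.

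Since $m\ge2\bar K+1$, (C.3) yields $\sqrt N\|h\|\lesssim2\Xi+1$. Hence $\|\hat\gamma-\gamma\|=O_P(\psi)$. $\blacksquare$
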